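# An Exact Existence Criterion for Cone-Henig Subdifferentials of Closed Convex Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We work in locally convex spaces, with an ordering cone that has a base and nonempty interior. Fix a convex domain and a point of its intrinsic core. We determine exactly when every cone-convex set-valued map with this domain and a relatively closed epigraph has a cone-Henig subgradient at each Henig efficient value over that point. Strict convexity, boundedness of the base and continuity are not assumed. For separable or weakly compactly generated Banach range spaces, the criterion says that decreasing sequences of nonempty weak\* closed bounded convex sets have nonempty intersection. The criterion holds for all such cones in all range spaces if and only if the space parallel to the domain is barrelled in its Mackey topology. We also characterize the bases for which it holds on every $\ell^\infty$-barrelled space.

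**Keywords**

Set-valued mapping; Henig efficiency; Subdifferential; Convex compactness; Barrelled space.

**MR Subject Classification**

90C29 90C48 46A08 49J52

## 1. INTRODUCTION

Subgradients of set-valued maps have been studied in several senses, for example by Tanino [5], Borwein [6], Chen and Jahn [7], Peng et al. [8], and Hernández and Rodríguez-Marín [9]. Yu [1] defined a subdifferential adapted to Henig proper efficiency [2–4]. His main result, Theorem 3.1 of [1], states that it is nonempty at a Henig efficient value of a cone-convex map. That theorem assumes a closed cone with nonempty interior and a bounded closed base, strict cone-convexity at the point, and one of three conditions that give the epigraph an interior point.

Some topological assumption is needed, as the counterexamples of Zălinescu [10] show. Classical convex analysis offers a second route: on barrelled spaces, closedness can replace interiority, by theorems of Robinson–Ursescu type [11–13]. On general spaces this fails even for real functions; see Wachsmuth [14]. For linear maps, the spaces on which closedness implies continuity were characterized by Mahowald [15], Kalton [16], and Popoola and Tweddle [17]. Those results are the model for our question. Closedness of projected dual sets is also a familiar condition for strong duality of an individual convex problem [18].

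This paper characterizes, for each fixed cone with nonempty interior and each fixed base, the spaces on which closedness guarantees Henig subgradients at points of the intrinsic core of the domain. Theorem 3.1 contains Yu's theorem and extends existence beyond barrelled spaces. Theorem 3.2 proves that its conditions on the spaces are necessary. Theorems 3.3 and 3.4 make the conditions explicit for classes of cones and for classes of spaces. In particular, the existence of subgradients for all finite lower semicontinuous convex functions does not imply the existence of Henig subgradients. Sufficiency under interiority or barrelledness follows from classical results by scalarization, and we do not claim it as new. To our knowledge, the extension and the converses are new.

Section 2 contains the definitions and the two conditions on the spaces. Section 3 contains the existence theorem, its converse and their consequences.

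## 2. HENIG EFFICIENCY AND CONVEX COMPACTNESS

All spaces are real Hausdorff locally convex spaces. **Dual spaces carry their weak\* topologies**, to which the words closed, bounded and compact refer. The letter $\kappa$ denotes an infinite cardinal, and $\omega$ is the least one.

Throughout, $D\subset Y$ is a convex cone with $\operatorname{int}D\neq\emptyset$ and with a base $B$. That is, $B$ is convex, $D=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$. Neither $D$ nor $B$ has to be closed, and $B$ may be unbounded. We fix $p\in\operatorname{int}D$ and put

$$D^+=\{\psi\in Y^*:\psi\ge0\text{ on }D\},\qquad D^\Delta(B)=\{\psi\in Y^*:\inf\nolimits_B\psi>0\},$$

$$Q=\{\psi\in D^+:\psi(p)=1\}.$$

Every nonzero element of $D^+$ is positive at $p$, and so has a positive multiple in $Q$. The elements of $Q$ are bounded by $1$ in absolute value on the neighborhood $(p-D)\cap(D-p)$ of zero. Hence $Q$ is equicontinuous, convex and compact.

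Choose $\theta\in Y^*$ with $r=\inf_B\theta>0$. Let $\Omega$ be the family of open convex circled neighborhoods of zero contained in $V_B=\{y:|\theta(y)|<r/2\}$. For $U\in\Omega$ put $D_U(B)=\operatorname{cone}(B+U)$. The interior of this cone is $\bigcup_{\lambda>0}\lambda(B+U)$.

**Definition 2.1.** (see Ref. [4]) A point $y_0\in C\subset Y$ is *Henig efficient*, written $y_0\in HE[C,B]$, if $(C-y_0)\cap(-\operatorname{int}D_U(B))=\emptyset$ for some $U\in\Omega$.

The following scalarization is standard.

**Lemma 2.1.** *Let $y_0\in C\subset Y$. If some $\psi\in Q\cap D^\Delta(B)$ attains its minimum over $C$ at $y_0$, then $y_0\in HE[C,B]$. The converse holds if $C+D$ is convex.*

**Proof.** Given $\psi$, take $U=V_B\cap\{y:|\psi(y)|<\inf_B\psi\}$. Then $\psi>0$ on $\operatorname{int}D_U(B)$, which proves the first assertion.

Conversely, let $U$ be as in Definition 2.1. Since $D+\operatorname{int}D_U(B)\subset\operatorname{int}D_U(B)$, the convex set $C+D-y_0$ misses $-\operatorname{int}D_U(B)$. Separation gives $\psi\neq0$ that is nonnegative on $C+D-y_0$ and on $B+U$. Then $\inf_B\psi\ge\sup_U\psi>0$, and we normalize so that $\psi(p)=1$. ∎

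Let $L$ be a locally convex space, and let $\pi:L^*\times Q\to Q$ be the projection.

**Definition 2.2.** We consider the following properties of $L$.

$(I_\kappa)$: Every family of at most $\kappa$ closed bounded convex subsets of $L^*$ with the finite intersection property has nonempty intersection.

$(H_B)$: For every closed bounded convex set $M\subset L^*\times Q$, if $\operatorname{cl}\pi(M)$ meets $D^\Delta(B)$, then $\pi(M)$ meets $D^\Delta(B)$.

We call $L$ *$B$-regular* if it has both $(I_\omega)$ and $(H_B)$.

Property $(I_\omega)$ is Šmulian's convex compactness [19, §24], required of all closed bounded convex subsets of $L^*$.

Suppose that every bounded subset of $L^*$ with at most $\kappa$ elements is equicontinuous. Then $(I_\kappa)$ holds: choose a point in each finite intersection, and use the compactness of the closure of the set of chosen points. For $\kappa=\omega$, spaces with this equicontinuity property are called *$\ell^\infty$-barrelled*. They include the strong duals of all Fréchet spaces, which need not be barrelled [19, §§29, 31].

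**Lemma 2.2.** *If $L$ has $(I_\kappa)$, then every family of at most $\kappa$ closed bounded convex sets $M_i\subset L^*\times Q$ with the finite intersection property has nonempty intersection.*

**Proof.** We may assume that the family is stable under finite intersections. Since $Q$ is compact, the projections of the $M_i$ to $L^*$ are closed. By $(I_\kappa)$ they have a common point $\varphi$. The nonempty compact sets $\{\psi:(\varphi,\psi)\in M_i\}$ are directed downward, so they also have a common point. ∎

Let $\delta(B)$ be the least infinite cardinal $\kappa$ for which there is $B_0\subset B$ with $|B_0|\le\kappa$ and

$$\inf\nolimits_{B_0}\psi=\inf\nolimits_B\psi\quad\text{for all }\psi\in Q.\tag{2.1}$$

If $Y$ has a dense subset of cardinality at most $\kappa$, then $\delta(B)\le\kappa$. Indeed, one can take $B_0$ dense in $B$ for the continuous seminorm $y\mapsto\max_{\psi\in Q}|\psi(y)|$.

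**Proposition 2.1.** *The space $L$ is $B$-regular in each of the following cases.*

*(a) $L$ has $(I_\kappa)$ and $\delta(B)\le\kappa$.*

*(b) $L$ has $(I_\omega)$ and $Y$ is a weakly compactly generated Banach space.*

**Proof.** In both cases $(I_\omega)$ holds. Let $M$ be as in $(H_B)$, and let $\psi_0\in\operatorname{cl}\pi(M)\cap D^\Delta(B)$.

(a) Take $B_0$ as in (2.1), with $|B_0|\le\kappa$, and take $0<t<\inf_B\psi_0$. The sets $\{(\varphi,\psi)\in M:\psi(b)\ge t\}$, $b\in B_0$, have the finite intersection property. By Lemma 2.2 they have a common point $(\varphi,\psi)$, and $\inf_B\psi\ge t$ by (2.1).

(b) By the Amir–Lindenstrauss theorem [20], the dual ball of $Y$ is homeomorphic to a weakly compact subset of a Banach space. In such a set, every point in the closure of a subset is the limit of a sequence from that subset. Choose $\psi_n\in\pi(M)$ with $\psi_n\to\psi_0$. The sets $Q_n=\operatorname{cl}\operatorname{conv}\{\psi_k:k\ge n\}$ have intersection $\{\psi_0\}$. Lemma 2.2, applied to the sets $M\cap(L^*\times Q_n)$, gives $\psi_0\in\pi(M)$. ∎

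For a map $F:X\to2^Y$, put

$$\operatorname{dom}F=\{x:F(x)\ne\emptyset\},\qquad \operatorname{epi}F=\{(x,y):y\in F(x)+D\}.$$

The map $F$ is *$D$-convex* if $\operatorname{epi}F$ is convex. It is *closed at $x_0$* if

$$(x_0,y)\in\operatorname{cl}(\operatorname{epi}F)\ \Longrightarrow\ y\in\operatorname{cl}(F(x_0)+D).$$

If $\operatorname{epi}F$ is closed in $\operatorname{dom}F\times Y$, then $F$ is closed at every point of its domain.

A point $x_0$ of a convex set $S$ lies in the *intrinsic core* $\operatorname{icr}S$ if $S-x_0$ is absorbing in $\operatorname{span}(S-x_0)$. This span always carries the topology induced by $X$.

## 3. EXISTENCE OF THE CONE-HENIG SUBDIFFERENTIAL

**Definition 3.1.** (see Ref. [1]) For $y_0\in F(x_0)$, the *cone-Henig subdifferential* $\partial_HF(x_0,y_0)_p$ is the set of all $\varphi\in X^*$ such that

$$y_0-\varphi(x_0)p\in HE\Big[\bigcup_{x\in X}\big(F(x)-\varphi(x)p\big),B\Big].$$

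**Lemma 3.1.** (see Ref. [1], Theorem 3.3) *Let $F$ be $D$-convex and $y_0\in F(x_0)$. Then $\varphi\in\partial_HF(x_0,y_0)_p$ if and only if there is $\psi\in Q\cap D^\Delta(B)$ with*

$$\varphi(x-x_0)\le\psi(y-y_0)\quad\text{for all }(x,y)\in\operatorname{epi}F.\tag{3.1}$$

**Proof.** Apply Lemma 2.1 to the union $C$ in Definition 3.1. The set $C+D$ is convex because it is a linear image of $\operatorname{epi}F$. ∎

In particular, $y_0\in HE[F(x_0),B]$ is necessary for a subgradient to exist, and existence does not depend on the choice of $p\in\operatorname{int}D$.

The following cone will serve as a test cone. For an infinite set $\Gamma$, put

$$Y_\Gamma=\mathbb R\times\ell^1(\Gamma),\quad D_\Gamma=\{(t,z):t\ge\|z\|_1\},\quad B_\Gamma=\{(1,z):\|z\|_1\le1\},\quad p=(1,0).$$

The cone is closed and has nonempty interior, and its base is closed and bounded, as required in [1]. With $\zeta$ ranging over $\ell^\infty(\Gamma)$, we have

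$$Q=\{(1,\zeta):\|\zeta\|_\infty\le1\},\qquad Q\cap D^\Delta(B_\Gamma)=\{(1,\zeta):\|\zeta\|_\infty<1\}.\tag{3.2}$$

**Example 3.1.** Let $|\Gamma|=\kappa^+$, the successor of $\kappa$. Let $X$ be $\ell^1(\Gamma)$ with the seminorms $\sum_{i\in J}|x_i|$, where $|J|\le\kappa$. Then $X^*$ consists of the bounded families whose support has at most $\kappa$ elements.

By the uniform boundedness principle, a bounded subset of $X^*$ is norm bounded. If it has at most $\kappa$ elements, it is therefore equicontinuous. So $X$ has $(I_\kappa)$. The sets $\{\varphi\in X^*:\|\varphi\|_\infty\le1,\ \varphi_i=1\}$, $i\in\Gamma$, show that $X$ fails $(I_{\kappa^+})$.

Define $F:X\to2^{Y_\Gamma}$ by

$$F(x)=\Big\{(t,z):t\ge\sum_{i\in\Gamma}\max(x_i,z_i)\Big\}.$$

The sum equals $\sum z_i+\sum(x_i-z_i)^+$. It is finite, convex and lower semicontinuous in $(x,z)$, and $1$-Lipschitz in $z$. Thus $\operatorname{dom}F=X$, and $\operatorname{epi}F$ equals the graph of $F$ and is closed and convex. Lemma 2.1 with $\psi=(1,0)$ gives $0\in HE[F(0),B_\Gamma]$.

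Suppose that (3.1) holds at the origin with $\psi=(1,\zeta)$, and choose $i$ outside the support of $\varphi$. Since $(-1,-e_i)\in F(-e_i)$, we get $0\le-1-\zeta_i$, contrary to $\|\zeta\|_\infty<1$. Hence $\partial_HF(0,0)_p=\emptyset$.

We now state the existence theorem.

**Theorem 3.1.** *Let $F:X\to2^Y$ be $D$-convex, $x_0\in\operatorname{icr}(\operatorname{dom}F)$ and $y_0\in HE[F(x_0),B]$. Put $L=\operatorname{span}(\operatorname{dom}F-x_0)$. Suppose that one of the following conditions holds.*

*(i) $\operatorname{epi}F$ has an interior point relative to $(x_0+L)\times Y$.*

*(ii) $F$ is closed at $x_0$, and $L$ is $B$-regular.*

*Then $\partial_HF(x_0,y_0)_p\ne\emptyset$.*

**Proof.** Translate so that $x_0=0$ and $y_0=0$. By the Hahn–Banach theorem and Lemma 3.1, it suffices to obtain (3.1) with $\varphi\in L^*$. Lemma 2.1 gives $\psi_0\in Q\cap D^\Delta(B)$ with $\psi_0\ge0$ on $F(0)+D$.

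Case (i) is the classical argument. The function $m(x)=\inf\psi_0(F(x))$ is convex on $L$, has an absorbing domain, and satisfies $m(0)=0$. So it never takes the value $-\infty$. By (i), it is bounded above near some point $x_1$. Since $-\varepsilon x_1\in\operatorname{dom}F$ for some $\varepsilon>0$, convexity makes $m$ bounded above near $0$. Thus $m$ is continuous at $0$ and has a subgradient $\varphi\in L^*$ there. The pair $(\varphi,\psi_0)$ satisfies (3.1).

Now assume (ii). Let $E$ be the closure of $\operatorname{epi}F$ in $L\times Y$. Closedness at $0$ gives

$$(0,y)\in E\ \Longrightarrow\ \psi_0(y)\ge0.\tag{3.3}$$

For $c\ge0$, consider the closed convex set

$$M_c=\{(\varphi,\psi)\in L^*\times Q:\varphi(x)-\psi(y)\le c\text{ for all }(x,y)\in E\}.$$

*Step 1: $M_c$ is bounded.* Given $h\in L$, choose $\varepsilon>0$ and $y_\pm\in F(\pm\varepsilon h)$. Every $(\varphi,\psi)\in M_c$ satisfies

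$$\pm\varepsilon\varphi(h)\le c+\max_{\psi'\in Q}\psi'(y_\pm).$$

*Step 2: For each $z\in Y$ there is $(\varphi,\psi)\in M_0$ with $\psi(z)\le\psi_0(z)$.* Put

$$w_n=\tfrac1n\Big(z-\big(\psi_0(z)+\tfrac1n\big)p\Big),\qquad c=1+2\max_{\psi\in Q}|\psi(z)|.$$

Since $\psi_0(w_n)<0$, (3.3) shows that $(0,w_n)\notin E$. Separation gives $(\varphi_n,\psi_n)\in L^*\times Y^*$ with

$$\psi_n(y)-\varphi_n(x)>\psi_n(w_n)\quad\text{for all }(x,y)\in E.$$

Because $\{0\}\times D\subset E$, we have $\psi_n(w_n)<0$ and $\psi_n\in D^+$. After scaling the pair, we may assume $\psi_n\in Q$. Then $\psi_n(z)<\psi_0(z)+1/n$ and $-\psi_n(w_n)\le c/n$. Hence the closed bounded convex sets

$$\{(\varphi,\psi)\in M_{c/n}:\psi(z)\le\psi_0(z)+1/n\}$$

are nonempty. They decrease with $n$, so $(I_\omega)$ and Lemma 2.2 give a common point. This point has the required properties.

*Step 3: $\pi(M_0)$ meets $D^\Delta(B)$.* By Step 2, the convex set $\pi(M_0)$ is nonempty, and no $z\in Y$ separates $\psi_0$ strongly from it. Thus $\psi_0\in\operatorname{cl}\pi(M_0)$. By $(H_B)$, there is $(\varphi,\psi)\in M_0$ with $\psi\in D^\Delta(B)$. This pair satisfies (3.1). ∎

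Each of the conditions $C_1$–$C_3$ in [1] provides $y\in Y$ with $(x,y)\in\operatorname{epi}F$ for all $x$ near $x_0$. (In $C_2$ the values of $F$ are taken to be nonempty, as they are in the proof in [1].) So case (i) contains Theorem 3.1 of [1], without strict convexity and without a bounded base. The next theorem shows that the assumption on $L$ in case (ii) cannot be weakened, for any cone and any base.

**Theorem 3.2.** *Fix $Y$, $D$, $B$ and $p$. Let $S\subset X$ be convex, $x_0\in S$ and $L=\operatorname{span}(S-x_0)$. Consider the statement*

*$(E)$: $\partial_HF(x_0,y_0)_p\neq\emptyset$ whenever $F$ is $D$-convex, $\operatorname{dom}F=S$, $\operatorname{epi}F$ is closed in $S\times Y$, and $y_0\in HE[F(x_0),B]$.*

*(a) If $x_0\in\operatorname{icr}S$, then $(E)$ holds if and only if $L$ is $B$-regular.*

*(b) If $S$ is closed in $x_0+L$, then $(E)$ holds if and only if $x_0\in\operatorname{icr}S$ and $L$ is $B$-regular.*

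**Proof.** Sufficiency follows from Theorem 3.1. Assume $(E)$, with $x_0=0$.

*Step 1: Every lower semicontinuous convex $f:S\to\mathbb R$ with $f(0)=0$ majorizes some $\varphi\in L^*$ on $S$.* Put $F(x)=f(x)p+\operatorname{cl}D$ for $x\in S$, and $F(x)=\emptyset$ otherwise. By the bipolar theorem,

$$\operatorname{epi}F=\{(x,y)\in S\times Y:f(x)\le\psi(y)\text{ for all }\psi\in Q\}.$$

This set is convex and closed in $S\times Y$, and $0\in HE[F(0),B]$ by Lemma 2.1. Apply $(E)$, and take $y=f(x)p$ in (3.1).

*Step 2: If $0\in\operatorname{icr}S$, then $L$ has $(I_\omega)$.* It suffices to treat a decreasing sequence of nonempty closed bounded convex sets $C_n\subset L^*$. Define

$$\sigma_n(h)=\sup_{\varphi\in C_n}\varphi(h),\qquad f=\sup_n\big(\sigma_n-\tfrac1n\big).$$

The function $f$ is finite, convex and lower semicontinuous, and $f(0)=0$. Let $\varphi$ be given by Step 1.

Fix $h\in L$ and $m\in\mathbb N$. For small $t>0$ we have $th\in S$ and $t\sigma_n(h)-1/n\le t\sigma_m(h)$ for all $n<m$. The same inequality holds for $n\ge m$, because $\sigma_n\le\sigma_m$. Hence

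$$t\varphi(h)\le f(th)\le t\sigma_m(h).$$

So $\varphi\le\sigma_m$ on $L$, and separation gives $\varphi\in C_m$ for every $m$.

*Step 3: If $0\in\operatorname{icr}S$, then $L$ has $(H_B)$.* Let $M\subset L^*\times Q$ be closed, bounded and convex, and let $\psi_0\in\operatorname{cl}\pi(M)\cap D^\Delta(B)$. For $x\in S$ put

$$F(x)=\{y:\varphi(x)\le\psi(y)\text{ for all }(\varphi,\psi)\in M\},$$

and put $F(x)=\emptyset$ otherwise. For $x\in S$, the set $F(x)$ contains all large multiples of $p$, so $\operatorname{dom}F=S$. The graph of $F$ equals its epigraph, and is convex and closed in $S\times Y$. Since $0\in F(0)$ and $\psi_0\ge0$ on $F(0)$, we have $0\in HE[F(0),B]$. By $(E)$, some $(\varphi_1,\psi_1)\in L^*\times(Q\cap D^\Delta(B))$ satisfies (3.1).

For $(h,z)\in L\times Y$, let

$$s=\sup_{(\varphi,\psi)\in M}\big(\varphi(h)-\psi(z)\big).$$

Then $\varepsilon(h,z+sp)\in\operatorname{epi}F$ for small $\varepsilon>0$, so $\varphi_1(h)-\psi_1(z)\le s$. Since $(h,z)$ is arbitrary, separation gives $(\varphi_1,\psi_1)\in M$. This proves $(H_B)$, and hence (a).

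*Step 4: If $S$ is closed in $L$, then $0\in\operatorname{icr}S$.* Otherwise $\operatorname{cone}S$ is not a subspace, so there is $h\in S$ with $-h\notin\operatorname{cone}S$. Separating $-h/n$ from $S$, we find $\varphi_n\in L^*$ with $\varphi_n\le1$ on $S$ and $a_n=-\varphi_n(h)>n$. The function $f=\sup_n(\varphi_n-1/a_n)$ satisfies the assumptions of Step 1. However,

$$f(th)=\sup_n(-ta_n-1/a_n)\le-2\sqrt t\qquad(0<t\le1),$$

so $f$ has no linear minorant. This contradiction, together with (a), proves (b). ∎

Taking $X=S=L$, we see that $B$-regularity does not depend on $p$. For $Y=\mathbb R$, Theorem 3.2 and Proposition 2.1 show that $(I_\omega)$ holds exactly when every finite lower semicontinuous convex function on $L$ is everywhere subdifferentiable. Example 3.1 shows that $(H_B)$ is an additional requirement.

We next determine how strong this requirement can be. For the test cone, a set violating $(H_B)$ must project into the unit sphere of $\ell^\infty(\Gamma)$. To construct one, we modify a family with empty intersection so that its intersection stays empty after a large convex enlargement. Let $L^\#$ be the algebraic dual of $L$, with the topology of pointwise convergence.

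**Lemma 3.2.** *Suppose that $L$ has $(I_\omega)$ but not $(I_\kappa)$, and let $|\Gamma|=\kappa$. Then there are compact convex sets $K\subset L^\#$ and $K_i\subset K$, $i\in\Gamma$, such that the sets $K_i\cap L^*$ have the finite intersection property and*

$$L^*\cap\bigcap_{i\in\Gamma}\big((1-\lambda)K_i+\lambda K\big)=\emptyset\quad\text{for every }\lambda\in[0,1).\tag{3.4}$$

**Proof.** After adjoining finite intersections and allowing repetitions, we have a downward directed family $(C_i)_{i\in\Gamma}$ of nonempty closed bounded convex subsets of $L^*$ with empty intersection. Let $A_i$ be the closure of $C_i$ in $L^\#$. It is convex and, by Tychonoff's theorem, compact. Also $A_i\cap L^*=C_i$. Therefore $A=\bigcap_iA_i$ is nonempty, compact and convex, and $A\cap L^*=\emptyset$.

For a compact convex set $P\supset A$ and $s\in[0,1]$, write

$$[P,s]=(1-s)P+sA.$$

This compact convex set decreases when $P$ decreases or $s$ increases. Put

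$$s_i=\sup\{s\in[0,1]:[A_i,s]\cap L^*\ne\emptyset\},\qquad\tau=\inf_is_i.$$

The set defining $s_i$ is an interval containing $0$, and $A_j\subset A_i$ implies $s_j\le s_i$. By directedness, there is a decreasing sequence $(A_{i_n})$ with $s_{i_n}\to\tau$. Let $A_\infty=\bigcap_nA_{i_n}$. Then

$$[A_\infty,s]\cap L^*=\emptyset\quad\text{whenever }\tau<s\le1.\tag{3.5}$$

We claim that, at the threshold itself,

$$[A_i\cap A_\infty,\tau]\cap L^*\ne\emptyset\quad\text{for every }i.\tag{3.6}$$

Put $\tau_n=(1-1/n)\tau$. Given $i$ and $n$, choose $j$ with $A_j\subset A_i\cap A_{i_n}$. Either $\tau_n=0$ or $\tau_n<s_j$, so $[A_j,\tau_n]$ meets $L^*$. Thus the sets $[A_i\cap A_{i_n},\tau_n]\cap L^*$ are nonempty. They are closed, bounded and convex, and they decrease with $n$. By $(I_\omega)$ they have a common point $\varphi$. Write

$$\varphi=(1-\tau_n)u_n+\tau_na_n,\qquad u_n\in A_i\cap A_{i_n},\quad a_n\in A.$$

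A cluster point $(u,a)$ of $(u_n,a_n)$ in the compact set $A_i\times A$ satisfies $u\in A_i\cap A_\infty$ and $\varphi=(1-\tau)u+\tau a$. This proves (3.6). Since $A$ misses $L^*$, it also shows that $\tau<1$.

Set $K=[A_\infty,\tau]$ and $K_i=[A_i\cap A_\infty,\tau]$. The finite intersection property follows from (3.6) and directedness. For downward directed compact sets $P_i$ and a compact set $R$, one has $\bigcap_i(P_i+R)=(\bigcap_iP_i)+R$. Hence $\bigcap_iK_i=A$, and

$$\bigcap_i\big((1-\lambda)K_i+\lambda K\big)=(1-\lambda)A+\lambda K=[A_\infty,\,1-\lambda(1-\tau)].$$

For $\lambda<1$ we have $1-\lambda(1-\tau)>\tau$. So (3.5) gives (3.4). ∎

**Theorem 3.3.** *For a locally convex space $L$ and an infinite cardinal $\kappa$, the following are equivalent.*

*(a) $L$ is $B$-regular for every $(Y,D,B)$ as in Section 2 with $\delta(B)\le\kappa$.*

*(b) $L$ is $B_\Gamma$-regular, where $|\Gamma|=\kappa$.*

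*(c) $L$ has $(I_\kappa)$.*

*Moreover, $L$ is $B$-regular for every $(Y,D,B)$ as in Section 2 if and only if $L$ is barrelled in its Mackey topology. This remains true if only closed cones with nonempty interior and bounded closed bases in Banach spaces are admitted.*

**Proof.** Proposition 2.1 gives (c)⇒(a). Since $\delta(B_\Gamma)\le\kappa$, (a) implies (b).

Assume (b), and suppose that (c) fails. Since (b) includes $(I_\omega)$, we may take $K$ and $K_i$ from Lemma 3.2. Define

$$M=\big\{(\varphi,(1,\zeta))\in L^*\times Q:\ \zeta\in[0,1]^\Gamma,\ \ \varphi\in(1-\zeta_i)K_i+\zeta_iK\text{ for all }i\big\}.$$

The condition with index $i$ is equivalent to the affine inequalities

$$\varphi(h)\le(1-\zeta_i)\max_{u\in K_i}u(h)+\zeta_i\max_{u\in K}u(h),\qquad h\in L.$$

Thus $M$ is closed and convex. It is bounded because its first components lie in $K$.

Let $J\subset\Gamma$ be finite and nonempty, and choose $\varphi\in L^*\cap\bigcap_{i\in J}K_i$. Then $(\varphi,(1,\mathbf 1_{\Gamma\setminus J}))\in M$. As $J$ increases, $\mathbf 1_{\Gamma\setminus J}\to0$ in the weak\* topology. Hence $(1,0)\in\operatorname{cl}\pi(M)$.

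By $(H_{B_\Gamma})$ and (3.2), there is $(\varphi,(1,\zeta))\in M$ with $\lambda=\|\zeta\|_\infty<1$. Since $K_i\subset K$, we get $\varphi\in(1-\lambda)K_i+\lambda K$ for all $i$. This contradicts (3.4), and proves (b)⇒(c).

For the last assertions, recall that the Mackey topology of $L$ is barrelled exactly when every closed bounded convex subset of $L^*$ is compact. Such compactness implies $(I_\kappa)$ for all $\kappa$.

Conversely, assume $(I_\kappa)$ for all $\kappa$. Let $C\subset L^*$ be closed, bounded and convex, and let $v$ lie in its closure in $L^\#$. The sets

$$\{\varphi\in C:|\varphi(h)-v(h)|\le1/n\},\qquad h\in L,\ n\in\mathbb N,$$

have the finite intersection property. Their common point must be $v$. So $C$ is closed in $L^\#$, and hence compact. The equivalence of (a), (b) and (c) now gives both assertions. ∎

By Example 3.1, the classes of spaces in Theorem 3.3 decrease strictly as $\kappa$ increases. Each contains spaces that are not barrelled in any topology with the same dual.

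**Corollary 3.1.** *Fix $(Y,D,B)$, let $x_0\in\operatorname{icr}S$, and put $L=\operatorname{span}(S-x_0)$.*

*(a) If $\delta(B)=\omega$, in particular if $Y$ is separable, then $(E)$ holds if and only if $L$ has $(I_\omega)$. The same is true if $Y$ is a weakly compactly generated Banach space.*

*(b) If $L$ is metrizable, then $(E)$ holds if and only if $L$ is barrelled.*

**Proof.** Part (a) follows from Theorem 3.2 and Proposition 2.1. Sufficiency in (b) follows from Theorems 3.2 and 3.3.

Conversely, $(E)$ gives $(I_\omega)$. Applying it to the closed convex hulls of the tails of a Cauchy sequence shows that $L^*$ is sequentially complete. By the Banach–Mackey theorem [19, §20], bounded subsets of $L^*$ are then strongly bounded. Since $L$ is metrizable, they are equicontinuous. So $L$ is barrelled. ∎

Finally, we fix the base and vary the domain space. For a nonempty set $A\subset Q$, put $A^+=\{y:\psi(y)\ge0\text{ for all }\psi\in A\}$.

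**Theorem 3.4.** *For fixed $(Y,D,B)$ as in Section 2, the following are equivalent.*

*(a) Every $\ell^\infty$-barrelled space is $B$-regular.*

*(b) Whenever $\emptyset\ne A\subset Q$ and $0\in HE[A^+,B]$, there is a nonempty countable set $A_0\subset A$ with $0\in HE[A_0^+,B]$.*

**Proof.** For every $z\in Y$ we have $z-(\inf_{\psi\in A}\psi(z))p\in A^+$. By separation, an element of $Q$ is therefore nonnegative on $A^+$ exactly when it belongs to $\operatorname{cl}\operatorname{conv}A$. Lemma 2.1 gives

$$0\in HE[A^+,B]\iff(\operatorname{cl}\operatorname{conv}A)\cap D^\Delta(B)\ne\emptyset.\tag{3.7}$$

*(b)⇒(a).* Let $L$ be $\ell^\infty$-barrelled, so that it has $(I_\omega)$. Let $M$ be as in $(H_B)$, with $\operatorname{cl}\pi(M)$ meeting $D^\Delta(B)$. By (b) and (3.7), there are $(\varphi_n,\psi_n)\in M$ such that $\operatorname{cl}\operatorname{conv}\{\psi_n\}$ meets $D^\Delta(B)$. The sequence $(\varphi_n)$ is equicontinuous, so the closed convex hull of these pairs is a compact subset of $M$. Its projection is compact and convex, and hence contains $\operatorname{cl}\operatorname{conv}\{\psi_n\}$. Thus $\pi(M)$ meets $D^\Delta(B)$.

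*(a)⇒(b).* Suppose that $A$ violates (b). We use a function space modeled on $C([0,\omega_1))$ with its compact-open topology (compare [22]). Let $\mathcal K$ be the family of closed convex hulls of nonempty countable subsets of $A$, and put $P=\bigcup\mathcal K\subset Q$. By (3.7), $P$ misses $D^\Delta(B)$. Any countably many members of $\mathcal K$ lie in a single member.

Let $L$ be the space of bounded continuous real functions on $P$, with the seminorms $\max_K|f|$, $K\in\mathcal K$. Each $\varphi\in L^*$ is continuous for the supremum norm. Moreover, for some $K\in\mathcal K$, the value $\varphi(f)$ depends only on $f|_K$. Truncating $f$ at $\pm\max_K|f|$ gives

$$|\varphi(f)|\le\|\varphi\|\max\nolimits_K|f|.$$

A bounded sequence in $L^*$ is norm bounded by the uniform boundedness principle, and one $K$ serves for all its terms. Hence $L$ is $\ell^\infty$-barrelled.

For $y\in Y$, define $\hat y\in L$ by $\hat y(\psi)=\psi(y)$. The set

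$$M=\{(\varphi,\psi)\in L^*\times Q:\ \varphi(f)\le\sup\nolimits_Pf\text{ for all }f\in L,\ \ \varphi(\hat y)=\psi(y)\text{ for all }y\in Y\}$$

is closed, bounded and convex. Point evaluations show that $A\subset\pi(M)$. By (3.7), $\operatorname{cl}\pi(M)$ meets $D^\Delta(B)$.

Now let $(\varphi,\psi)\in M$, and choose $K\in\mathcal K$ for $\varphi$ as above. For every $y\in Y$,

$$\psi(y)=\varphi\big(\min\{\hat y,\max\nolimits_K\hat y\}\big)\le\max\nolimits_K\hat y.$$

By separation, $\psi\in K$. Thus $\pi(M)\subset P$, and $L$ fails $(H_B)$. ∎

Condition (b) holds in particular when $Y$ is a Banach space with Corson's property (C). Indeed, by Pol [21], every point in the weak\* closure of a bounded set $A\subset Y^*$ then lies in the closed convex hull of a countable subset of $A$. Apply this to $\operatorname{conv}A$ and use (3.7). The next example compares two classical cones.

**Example 3.2.** Let $Y=\ell^\infty$ and $D=\ell^\infty_+$, with $B=\{y\ge0:\sum_n2^{-n}y_n=1\}$. Suppose that $\psi\in Q$ and $\psi(2^ne_n)\ge t\ge0$ for all $n$. Then, for $y\in B$,

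$$\psi(y)\ge t\sum_{n\le N}2^{-n}y_n\longrightarrow t\qquad(N\to\infty).$$

So $\delta(B)=\omega$, and every space with $(I_\omega)$ is $B$-regular.

Now let $Y=L^\infty[0,1]$ and $D=L^\infty_+$, with $p=\mathbf 1$ and $B=\{y\ge0:\int y=1\}$. Let $A$ consist of those $\psi\in Q$ for which $\psi(\mathbf 1_G)=1$ for sets $G$ of arbitrarily small measure. These are the purely finitely additive probabilities of Yosida and Hewitt [23].

Suppose that $y\le-c<0$ on a set of positive measure. Choose decreasing subsets $G_n$ of that set, with positive measures tending to zero. A cluster point $\psi$ of the averaging functionals over $G_n$ belongs to $A$ and satisfies $\psi(y)\le-c$. Hence $A^+=D$, and $0\in HE[A^+,B]$.

Given a countable set $A_0=\{\psi_n:n\ge1\}\subset A$, choose sets $G'_n$ of measure less than $2^{-n-1}$ with $\psi_n(\mathbf 1_{G'_n})=1$. The complement $H$ of their union has positive measure, and $\psi_n(\mathbf 1_H)=0$ for all $n$. So $-\mathbf 1_H\in A_0^+$, and $0\notin HE[A_0^+,B]$. By Theorems 3.4 and 3.2, $(E)$ fails for this base with $S=X$, for some $\ell^\infty$-barrelled space $X$.

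## 4. CONCLUDING REMARKS

For cone-convex maps with relatively closed epigraphs, there are exactly two obstructions to the existence of Henig subgradients at Henig efficient values over the intrinsic core of the domain. The failure of $(I_\omega)$ is already visible for real functions. The failure of $(H_B)$ concerns properness. Under $(I_\omega)$, Step 2 of Theorem 3.1 always produces supporting functionals of the epigraph, but their components in $Y^*$ may all lie outside $D^\Delta(B)$.

The converses concern the class of all such maps with a given domain. An individual map may have subgradients on a space that is not $B$-regular. As in [1], we have assumed $\operatorname{int}D\ne\emptyset$ throughout. This assumption makes $Q$ a compact base of $D^+$, and we make no claim for cones with empty interior.

## REFERENCES

[1] Yu, G., Cone-Henig subdifferentials of set-valued maps in locally convex spaces, Journal of Advances in Mathematics, Vol. 5, No. 3.

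[2] Henig, M. I., Proper efficiency with respect to cones, J. Optim. Theory Appl. 36 (1982), 387–407.

[3] Borwein, J. M., Zhuang, D., Super efficiency in vector optimization, Trans. Amer. Math. Soc. 338 (1993), 105–122.

[4] Gong, X. H., Optimality conditions for Henig and globally proper efficient solutions with ordering cone has empty interior, J. Math. Anal. Appl. 307 (2005), 12–31.

[5] Tanino, T., Conjugate duality in vector optimization, J. Math. Anal. Appl. 167 (1992), 84–97.

[6] Borwein, J. M., A Lagrange multiplier theorem and a sandwich theorem for convex relations, Math. Scand. 48 (1981), 189–204.

[7] Chen, G. Y., Jahn, J., Optimality conditions for set-valued optimization problems, Math. Methods Oper. Res. 48 (1998), 187–200.

[8] Peng, J. W., Lee, H. W. J., Rong, W. D., Yang, X. M., Hahn-Banach theorems and subgradients of set-valued maps, Math. Methods Oper. Res. 61 (2005), 281–297.

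[9] Hernández, E., Rodríguez-Marín, L., Weak and strong subgradients of set-valued maps, J. Optim. Theory Appl. 149 (2011), 352–365.

[10] Zălinescu, C., On some extension theorems for multifunctions, arXiv:1303.2203.

[11] Robinson, S. M., Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976), 130–143.

[12] Ursescu, C., Multifunctions with convex closed graph, Czechoslovak Math. J. 25 (1975), 438–441.

[13] Zălinescu, C., Convex Analysis in General Vector Spaces, World Scientific, 2002.

[14] Wachsmuth, G., A convex, finite and lower semicontinuous function with empty subdifferential, J. Convex Anal. 32 (2025), 877–882.

[15] Mahowald, M., Barrelled spaces and the closed graph theorem, J. London Math. Soc. 36 (1961), 108–110.

[16] Kalton, N. J., Some forms of the closed graph theorem, Proc. Cambridge Philos. Soc. 70 (1971), 401–408.

[17] Popoola, J. O., Tweddle, I., Density character, barrelledness and the closed graph theorem, Colloq. Math. 40 (1979), 249–258.

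[18] Boţ, R. I., Conjugate Duality in Convex Optimization, Springer, 2010.

[19] Köthe, G., Topological Vector Spaces I, Springer, 1983.

[20] Amir, D., Lindenstrauss, J., The structure of weakly compact sets in Banach spaces, Ann. of Math. 88 (1968), 35–46.

[21] Pol, R., On a question of H. H. Corson and some related problems, Fund. Math. 109 (1980), 143–154.

[22] Morris, P. D., Wulbert, D. E., Functional representation of topological algebras, Pacific J. Math. 22 (1967), 323–337.

[23] Yosida, K., Hewitt, E., Finitely additive measures, Trans. Amer. Math. Soc. 72 (1952), 46–66.
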